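# How Many Supermodels Does Optimal Cascade Routing Need? Tight Bounds in the Number of Query Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascade routing lets every output of a large language model (LLM) influence which model runs next, so it is entirely sequential. We determine how much of this adaptivity is needed. We assume that models are independent given a hidden query type with $r$ values, that their distribution is known, that quality lies in $[0,1]$, and that the budget holds in expectation. We show that every strategy can be converted into one that runs a bounded number of *supermodels*, that is, sets of models called in parallel. The conversion keeps the budget, may abstain, and loses at most $\varepsilon$ in expected quality. The bound does not depend on the number of models, their costs, or their noise levels. For every sufficiently small fixed $\varepsilon$, the worst case over model pools of any size is $\Theta(\log r)$ supermodels if the type determines all outputs, $\Theta(r)$ if outputs are noisy but all types rank answers alike, and $2^{\Theta(r)}$ in general. The $\Theta(r)$ bound also holds for Bayesian sequential experiments on $r$ hypotheses with conditionally independent tests and bounded payoffs.

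## 1 Introduction

A system with access to many LLMs must decide which ones to call for each query. The pool can be very large once different prompts, repeated samples and verifiers count as separate models. Each call supplies a candidate answer, and it also supplies evidence about which other models will do well.

**Routing, Cascading and Supermodels** A router makes one decision per query, and a cascade decides when to stop along a fixed chain. Dekoninck et al. (2025) unify the two as *cascade routing*. Their method selects a supermodel, runs its cheapest remaining member, updates its estimates and selects again. Their optimality theorem holds the estimates fixed within each step. It leaves open how decisions about whole supermodels compare with the true optimum, which anticipates everything it will learn.

**The Difficulty** Running a whole supermodel is harmless if the relevant state rarely changes while it runs. This observation underlies the known results for independent models (Bhalgat et al., 2011; Fu et al., 2018). It fails even with two query types, because every noisy output moves the posterior. Running a guessed sequence of models does not obviously help: the real outputs leave the guessed branch of the strategy almost at once.

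**This Work: Speculative Cascade Routing** We nevertheless show that every strategy can be executed, up to a small loss, with a bounded number of supermodels. We simulate the strategy on imagined outputs and run the models it requests in parallel. We then usually let it *keep the imagined outputs*. An auxiliary random vector absorbs the discrepancy between the real and the imagined evidence, and occasional corrections keep that vector small.

**The Role of Quality Estimation** Dekoninck et al. identify quality estimation as the main factor in successful model selection. Our bounds show that it also governs how often a query must be re-routed. For $r$ query types and small fixed $\varepsilon$:

| What the outputs reveal | Supermodels needed in the worst case |
|---|---|
| Outputs are determined by the type | $\Theta(\log r)$ |
| Outputs are noisy, and all types rank answers alike | $\Theta(r)$ |
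| Outputs are noisy, and the ranking may depend on the type | $2^{\Theta(r)}$ |

**Key Contributions**

- We prove the three bounds above, and a $\Theta(r)$ bound for sequential experiments (§2).
- We bound the number of supermodels needed to execute a strategy exactly by the predictability of its path (§3).
- We make the path of any strategy predictable at a small loss (§4).
- We construct instances that match the dependence on $r$ in each case (§5).

## 2 Cascade Routing as a Sequence of Supermodels

**Brief Overview** We define the setting and the benchmark, and then state the main result. All distributions may be conditioned on features of the query that are known in advance.

**Quality and Cost** A query has a hidden type $\theta\in[r]$ with prior $\pi>0$. There are $k$ models, and each can be run once. Model $i$ costs $c_i>0$ and produces an answer of quality $q_i\in[0,1]$. It reveals an *output* $Z_i$ from a finite set, which may include the answer and any post-hoc scores.

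Given $\theta$, the pairs $(Z_i,q_i)$ are independent. Write $P_{i\theta}$ for the law of $Z_i$ given $\theta$, and define the *quality vector* $v_i(z)\in[0,1]^r$ by
$$v_i(z)_\theta=\mathbb E[q_i\mid\theta,\ Z_i=z].$$
Entries of probability zero may be filled in arbitrarily. Every finitely supported joint distribution has this form for some $r$.

**Definition 1 (Strategy).** A strategy proceeds in rounds. In each round it selects a set of models, called a supermodel, and observes their outputs. The selection may depend on earlier outputs and on private randomness. Finally, the strategy returns the answer of a model it has run, or abstains and earns $0$.

Let $\mathrm{OPT}(B)$ be the largest expected quality at expected cost at most $B$. Let $\mathrm{OPT}_R(B)$ be the same quantity for strategies that never use more than $R$ rounds.

**Definition 2 (Estimator Classes).** An instance is *noiseless* if every $Z_i$ is a function of $\theta$. It is *ranked* if the vectors $v_i(z)$, over all $i$ and $z$, are totally ordered coordinatewise.

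**Example** Suppose each output contains an estimate $\hat q_i$ with $\mathbb E[q_i\mid\theta,Z_i]=\hat q_i$. The instance is ranked, and the objective is the expected best estimate, as in Dekoninck et al. It stays ranked if the expected quality is $\phi_\theta(\hat q_i)$ for increasing functions $\phi_\theta$, so the estimator may be overconfident on some types. It need not be ranked if one model's confidence is reliable on math and another's on code.

Let $R(r,\varepsilon)$ be the least $R$ such that $\mathrm{OPT}_R(B)\ge\mathrm{OPT}(B)-\varepsilon$ for every budget and every instance of a given class with at most $r$ types.

**Theorem 1 (Number of Supermodels).** *For $r\ge2$ and $0<\varepsilon\le1/2$,*
$$R_{\rm noiseless}=O(\varepsilon^{-3}\log r),\qquad R_{\rm ranked}=O\big(r\,\varepsilon^{-5}\log(1/\varepsilon)\big),\qquad R_{\rm general}\le(1/\varepsilon)^{O(r)}.$$
*There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and large $r$,*
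$$R_{\rm noiseless}=\Omega(\log r),\qquad R_{\rm ranked}=\Omega(r),\qquad R_{\rm general}\ge2^{\Omega(r)}.$$
*All implicit constants are absolute. The lower bounds hold even if only the expected number of rounds is limited.*

The upper bounds convert a given strategy, which they use as a black box. They do not compute an optimal strategy.

The proof also covers systems that end with a decision, such as a label aggregated from several LLMs. This is the Bayesian form of sequential experimental design (Chernoff, 1959).

**Corollary 1 (Sequential Experiments).** *Suppose that a strategy ends with a decision $d$ from a finite set and earns $u(\theta,d)\in[0,1]$, and that outputs are independent given $\theta\in[r]$. Then $O(r\varepsilon^{-5}\log(1/\varepsilon))$ rounds suffice to come within $\varepsilon$ of the optimum at the same expected budget. For $\varepsilon\le\varepsilon_0$, some instances need $\Omega(r)$ rounds.*

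The entropy of the type is at most $\ln r$. The number of rounds needed can therefore be exponential in the total information that can be learned about the type.

## 3 Re-Routing as Speculative Sampling

Proofs for this section are in App. A.

**Brief Overview** We view a strategy as a tree, and show that a predictable walk down this tree can be sampled exactly with few supermodels.

**The Strategy Tree** Fix a deterministic strategy $s$ that runs one model at a time. Its nodes are the histories $h$ of positive probability. At a non-leaf $h$, let $i(h)$ be the next model, $\mu_h$ the posterior on types, and
$$p_h(z)=\sum_\theta\mu_h(\theta)P_{i(h)\theta}(z)$$
the predicted law of the next output. The children of $h$ are the histories $hz$ with $p_h(z)>0$. Sampling from $p_h$ requires no model call.

**Definition 3 (Walk).** A walk starts at the root and moves from $h$ to its child $hz$ with probability $K_h(z)$. The distribution $K_h$ may depend on a random seed and on the real outputs of the models on the path to $h$, including $i(h)$.

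Write $H^2(K,p)=\sum_z(\sqrt{K(z)}-\sqrt{p(z)})^2\le2$. The *cost* and the *deviation* of a walk are
$$C=\sum_h c_{i(h)},\qquad D=\sum_h H^2(K_h,p_h),$$
where both sums run over the non-leaves it visits.

**Algorithm 1: One speculative round**

*Input:* current node $h_0$ and speculation allowance $b>0$.

1. Sample a draft $h_0,h_1,\dots$ using the predictions $p_h$. Stop at the first $n\ge1$ for which $h_n$ is a leaf or $c_{i(h_1)}+\dots+c_{i(h_n)}>b$.
2. Run the supermodel $\{i(h_0),\dots,i(h_{n-1})\}$, reusing outputs that are already known.
3. Starting from $w(h_0)=1$, compute along the draft
$$w(hz)=\min\Big\{1,\frac{w(h)K_h(z)}{p_h(z)}\Big\},\qquad\rho_h(z)=\big(w(h)K_h(z)-p_h(z)\big)_+,$$
and put $|\rho_h|=\sum_z\rho_h(z)$.
4. With probability $w(h_n)$, move to $h_n$ and end the round.
5. Otherwise test $h=h_{n-1},\dots,h_0$ in turn. With probability $|\rho_h|/(1-w(h)+|\rho_h|)$, draw $z\propto\rho_h$, move to $hz$ and end the round.

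We read $0/0$ as $0$, and $K_h$ is needed only where $w(h)>0$. Steps 3–5 are the block verification rule that Sun et al. (2025) introduced for speculative decoding, and its exactness is their result. We add a bound on rounds and wasted cost in terms of $D$.

**Theorem 2 (Speculative Execution).** *Repeating Algorithm 1 reaches a leaf and runs every model on the path to it. Given the seed and all real outputs, this leaf has exactly the law of the walk's last node. For every $\gamma\in(0,1/2]$,*
$$\mathbb E[\text{rounds}]\le\bar R:=2\Big(1+\frac{\mathbb EC}{b}+\frac{3\,\mathbb ED}{\gamma}\Big),\qquad\mathbb E[\text{cost}]\le\mathbb EC+b\Big(\gamma\bar R+\frac{3\,\mathbb ED}{\gamma}\Big).$$

**Example** The *faithful* walk follows the real outputs. Since $2-2\sqrt p\le-\ln p$, its expected deviation is at most the entropy of its leaf. In a noiseless instance this is at most $\ln r$.

With noise, this argument fails. Take two types and $k$ models that output coins of bias $1/2\pm1/\sqrt k$. Reading all of them has deviation $\Theta(k)$, although the log posterior odds typically change by only a constant.

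## 4 Noisy Outputs as Interchangeable Evidence

Proofs for this section are in App. B.

**Brief Overview** We replace the faithful walk by a *shadow walk*. It copies the few outputs that matter individually and resamples all others, and its deviation is bounded independently of $k$.

**Records** Some edges of the tree are marked as *records*, with at most $N$ on any path. These are the answers we may want to return.

Fix $\eta\in(0,1/4]$ and round all quality vectors down to multiples of $\eta$. We mark an answer as a record if its rounded vector is not coordinatewise at most that of an earlier answer on its path. In general we can take $N=(1+1/\eta)^r$. In a ranked instance, each record after the first raises the largest coordinate sum by at least $\eta$, so we can take $N=1+r/\eta$.

**Quiet and Loud Outputs** Put $\delta=\eta^2$. A type is *active* at $h$ if $\mu_{h'}(\theta)\ge\delta\pi(\theta)$ at $h'=h$ and at every ancestor $h'$ of $h$.

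An output $z$ with $p_h(z)>0$ is *quiet* if it is not a record and
$$\Big|\frac{P_{i(h)\theta}(z)}{p_h(z)}-1\Big|\le\frac12\quad\text{for every active }\theta.$$
Otherwise it is *loud*. The *evidence* $a_z\in\mathbb R^r$ of a quiet output has coordinate $\ln(P_{i(h)\theta}(z)/p_h(z))$ for active $\theta$, and $0$ elsewhere.

**The Buffer** The walk carries a vector $G\in\mathbb R^r$. Its initial value is the seed, drawn from the probability density
$$f(g)\ \propto\ \prod_{\theta=1}^r(\eta-|g_\theta|)_+^2 .$$

**Algorithm 2: One shadow step**

*Input:* node $h$, buffer $G$ and real output $z=Z_{i(h)}$.

1. If $p_h(z)=0$, draw $\tilde z\sim p_h$.
2. If $z$ is loud, set $\tilde z=z$.
3. If $z$ is quiet, put $V=G+a_z$. Draw a quiet $\tilde z$ with probability proportional to $p_h(\tilde z)f(V-a_{\tilde z})$, and set $G\leftarrow V-a_{\tilde z}$.
4. Move to $h\tilde z$.

Step 3 preserves the sum of buffer and evidence, and redraws how that sum is split. The buffer at a node is determined by the seed, the path and the real outputs along it. Algorithm 2 therefore defines a walk.

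We add one safeguard. Set
$$D_0=3072\,r\,\eta^{-2}\ln(1+\eta^{-2})+10N.$$
Once the deviation of the completed steps exceeds $D_0/\delta$, the walk uses $K_h=p_h$ for all remaining steps. A record on the walk's path is *genuine* if it equals the real output of its model.

**Theorem 3 (Shadow Walk).** *Suppose that $s$ has expected cost $B_s$, and that every path costs at most $C_{\max}$ and has at most $N$ records. Then the shadow walk satisfies*
$$\mathbb ED\le8D_0,\qquad\mathbb EC\le e^{2\eta}(B_s+2\eta^2C_{\max}).$$
*Let $\tilde\ell$ be its leaf and $\ell$ the leaf of the faithful walk. For every function $u$ with values in $[0,1]$,*
$$\mathbb E\big[u(\theta,\tilde\ell)\,\mathbf 1\{\text{all records of }\tilde\ell\text{ are genuine}\}\big]\ge\mathbb E\,u(\theta,\ell)-3\eta.$$

Executing the shadow walk with Algorithm 1 gives the upper bounds for noisy instances (App. B.2).

**Example** In the coin example of §3, each coin carries evidence of size $O(1/\sqrt k)$. For large $k$ this barely changes $f$, so $\tilde z$ is almost independent of the real coin. Each quiet step has expected deviation $O(1/(k\eta^2))$, and the total over these steps is $O(1/\eta^2)$.

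## 5 Re-Routing as Path Following

Proofs for this section are in App. C.

**Brief Overview** Both lower bounds for noisy instances come from one decision tree that cannot be followed, even approximately, in few rounds.

**The Tree** Let $W=2^{34}$, and divide $n=WT$ bits into $T$ levels of $W$ bits each. Take the complete binary tree of depth $T$, with the two edges below each node signed $+1$ and $-1$. Label each internal node at depth $t$ with a bit of level $t+1$.

A node $v$ defines a vector $\chi_v\in\{0,\pm1\}^n$. At the label of each proper ancestor of $v$, it holds the sign of the edge taken there. Elsewhere it is zero. For any $x\in\{\pm1\}^n$, reading $T$ bits one after another finds a leaf $\ell$ with $\langle x,\chi_\ell\rangle=T$.

**Lemma 1 (No Shortcuts).** *There is a constant $c_0>0$ such that, for every $T$, some labeling has the following property. Suppose a randomized procedure reads bits of a uniform $x$ in rounds and then names a leaf $\ell$. If in expectation it reads $L$ bits and uses at most $c_0T$ rounds, then*
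$$\mathbb E\langle x,\chi_\ell\rangle\le T/4+L/2.$$

**Where the Bits Are Stored** In our instances, cheap models reveal the bits and each leaf is an expensive expert. In the ranked instance the bits are stored in the posterior, which takes $r=2n$ types. In the general instance they are stored in the collection of answers obtained so far, and $r=O(\log n)$ types suffice. This accounts for the exponential gap between the two classes.

## 6 Related Work

**Routing and Cascading** Chen et al. (2024) develop cost-aware LLM cascades. We take supermodels and cascade routing from Dekoninck et al. (2025). Bouchard (2026) studies whether additional stages improve threshold cascades.

For independent models, optimal sequential selection at a given price is Weitzman's (1979) Pandora's box problem. Dughmi et al. (2026) study a batched version. Chawla et al. (2023) treat mixtures of product distributions. They give a constant-factor approximation for cost minimization under a separation assumption, without restricting rounds.

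**Limited Adaptivity** The closest results with loss $\varepsilon$ are the block-adaptive policies of Bhalgat et al. (2011) and Fu et al. (2018). They concern independent items and a discretized state that changes a bounded number of times. Our records play the role of those changes.

Ghuge et al. (2021) treat explicit scenarios, which correspond to our noiseless case, and obtain logarithmic approximations for covering problems in logarithmically many rounds. Lorden (1983) shows that three-stage tests are asymptotically efficient for identically distributed observations as error probabilities vanish. Krylov (1999) approximates controlled diffusions by piecewise constant controls, using perturbation and smoothing. To our knowledge, earlier work gives no bound polynomial in $r$, with loss $\varepsilon$ at equal budget, for arbitrary noisy tests that cannot be repeated.

**Techniques** Algorithm 1 builds on speculative decoding (Leviathan et al., 2023; Sun et al., 2025). Bounding interaction by information is a theme of Barak et al. (2010) and Anari et al. (2024). Resampling data given a perturbed statistic appears in Barber and Janson (2022), and the buffer resembles the stationary discrepancy walk of Liu et al. (2022). The subtree count in Lemma 1 follows an idea from list tree codes (Braverman and Efremenko, 2014).

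## 7 Conclusion

When models are independent given one of $r$ query types, near-optimal cascade routing needs a number of supermodels that depends only on $r$ and the accuracy. At small fixed accuracy, this number is logarithmic, linear or exponential in $r$, depending on what the outputs reveal about quality.

We have not optimized the constants, which are large, or the dependence on $\varepsilon$. The ranked lower bound uses $2^{\Theta(r)}$ models, and the general one uses doubly exponentially many. Whether fewer rounds suffice for pools of polynomial size remains open, as does the case of continuous types.

## A Speculative Sampling

Fix the seed and all real outputs, so that every $K_h$ is fixed. The bounds of Theorem 2 are affine in $\mathbb EC$ and $\mathbb ED$, so they can be averaged afterwards.

Consider a round that starts at $h_0$ and moves to $h'$. It *keeps* $h$ if the draft passes through $h$ and the round ends by the test at $h$ or at a deeper node. It is *cut* if it does not end in Step 4. Step 3 gives
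$$p_h(z)w(hz)+\rho_h(z)=w(h)K_h(z).\tag{1}$$

**Lemma 2.** *Let $F(h)$ be the probability that the walk started at $h$ ends in a given leaf. Conditional on the draft passing through $h$,*
$$\Pr(h\text{ is kept})=w(h),\qquad\mathbb E[F(h')\mathbf 1\{h\text{ is kept}\}]=w(h)F(h).$$

*Proof.* We use induction from the ends of the possible drafts. If the draft stops at $h$, both claims follow from Step 4.

Otherwise, by induction and (1), a child of $h$ is kept with probability $\sum_zp_h(z)w(hz)=w(h)-|\rho_h|$. This event contributes $\sum_zp_h(z)w(hz)F(hz)$ to the expectation. With the remaining probability $1-w(h)+|\rho_h|$, the test at $h$ is reached. That test therefore moves to $hz$ with overall probability $\rho_h(z)$. Add the two contributions, and use (1) and $F(h)=\sum_zK_h(z)F(hz)$. ∎

**Lemma 3.** *Let $D'$ be the deviation of the steps from $h_0$ to $h'$. Then $\Pr(\text{cut})^2\le12\,\mathbb ED'$.*

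*Proof.* Let $\psi(x)=(1-x)_+^2$ for $x\ge0$. Its derivative is 2-Lipschitz and takes values in $[-2,0]$. For $w\in[0,1]$ and $y\ge-1$, it follows that
$$\psi(w+wy)-\psi(w)-\psi'(w)wy\le2w\min\{y^2,|y|\}\le12w\big(\sqrt{1+y}-1\big)^2.$$
The last step uses $y=(\sqrt{1+y}-1)(\sqrt{1+y}+1)$ and $(1+\sqrt2)^2<6$, separately for $y\le1$ and $y\ge1$.

Take $y=K_h(z)/p_h(z)-1$ and average over $z\sim p_h$. The linear term vanishes, which leaves
$$\sum_zp_h(z)\psi(w(hz))\le\psi(w(h))+12\,w(h)H^2(K_h,p_h).$$
Since $\psi(w(h_0))=0$, summing along the draft gives
$$\mathbb E\,\psi(w(h_n))\le12\,\mathbb E\sum_{t<n}w(h_t)H^2(K_{h_t},p_{h_t})=12\,\mathbb ED'.$$
The equality holds by Lemma 2, because $D'$ sums over the kept nodes $h_t$ with $t<n$. Finally, $\Pr(\text{cut})=\mathbb E[1-w(h_n)]$, and Jensen's inequality applies. ∎

*Proof of Theorem 2.* Since $w(h_0)=1$, Lemma 2 shows that each round moves to a proper descendant and preserves the expectation of $F$. The procedure thus terminates in a leaf with the correct law. Every node it passes had its model run in Step 2.

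Let $R$ be the number of rounds and $X$ the number of cut rounds. By Lemma 3, a round is cut with conditional probability at most $\sqrt{12\,\mathbb ED'}\le\gamma+3\,\mathbb ED'/\gamma$. The values of $D'$ add up to $D$, so
$$\mathbb EX\le\gamma\,\mathbb ER+3\,\mathbb ED/\gamma.$$

In an uncut round other than the last, the nodes $h_1,\dots,h_n$ lie on the final path and cost more than $b$. These node sets are disjoint across rounds. Hence $R\le1+C/b+X$, which gives $\mathbb ER\le\bar R$.

Only cut rounds run models off the final path, and each spends at most $b$ on them. The total cost is therefore at most $C+bX$. ∎

## B Interchangeable Evidence

### B.1 The Shadow Walk

Let $P_\theta(h)$ be the probability that the faithful walk reaches $h$ given $\theta$. Put $P(h)=\sum_\theta\pi(\theta)P_\theta(h)$.

For the analysis, we tilt the seed towards the true type. Define
$$f_\theta(g)=f(g)e^{g_\theta}/\kappa,\qquad\kappa=\int f(g)e^{g_1}\,dg\in[1,e^\eta].$$
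On the support of $f$,
$$e^{-2\eta}\le f_\theta/f\le e^\eta.\tag{2}$$
Write $\Pr^*$ and $\mathbb E^*$ for the experiment in which the seed is drawn from $f_\theta$, independently of the outputs given $\theta$. Lemmas 4–6 ignore the safeguard. At a node $h$, put
$$m(V)=\sum_{z\text{ quiet}}p_h(z)f(V-a_z).$$

**Lemma 4.** *If $\theta$ is active at $h$, then*
$$\Pr{}^*(\text{the shadow walk reaches }h\text{ with }G\in dg\mid\theta)=P_\theta(h)f_\theta(g)\,dg.$$

*Proof.* The claim holds at the root. Assume it at a node $h$ where $\theta$ is active, and write $i=i(h)$. We prove the formula for each child.

No model occurs twice on a path. So, given $\theta$, the real output $Z_i$ is independent of reaching $h$ and of the buffer there. Since $\mu_h(\theta)>0$, Step 1 of Algorithm 2 has probability zero.

A loud child $h\tilde z$ is entered with probability $P_{i\theta}(\tilde z)$ and leaves the buffer unchanged, as required.

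For quiet $z$ we have $P_{i\theta}(z)=p_h(z)e^{(a_z)_\theta}$, and therefore
$$P_{i\theta}(z)f_\theta(V-a_z)=p_h(z)f(V-a_z)\,e^{V_\theta}/\kappa.\tag{3}$$
Summing over quiet $z$ shows that, on the event of a quiet output, $V$ has density $m(V)e^{V_\theta}/\kappa$. Step 3 then selects $\tilde z$ with probability $p_h(\tilde z)f(V-a_{\tilde z})/m(V)$. By (3), the product of the two is $P_{i\theta}(\tilde z)f_\theta(V-a_{\tilde z})$. The new buffer is $V-a_{\tilde z}$, which proves the formula. ∎

**Lemma 5.** *Let $\lambda_h$ be the $p_h$-probability of a loud output. Let $d_h$ be the mean of $H^2(K_h,p_h)$ when $z\sim p_h$ and $G\sim f$ are independent. Then*
$$d_h\le\frac{12}{\eta^2}\sum_{z\text{ quiet}}p_h(z)\|a_z\|^2+5\lambda_h.$$

*Proof.* The function $\sqrt f$ is Lipschitz with compact support. Its partial derivatives are orthogonal in $L^2$, and each has squared norm $3/\eta^2$. Integrating along a segment gives $\|\sqrt{f(\cdot-a)}-\sqrt f\|_2^2\le3\|a\|^2/\eta^2$. It therefore suffices to prove $d_h\le4A+5\lambda_h$, where
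$$A=\sum_{z\text{ quiet}}p_h(z)\big\|\sqrt{f(\cdot-a_z)}-\sqrt f\big\|_2^2.$$

Loud real outputs contribute at most $2\lambda_h$ to $d_h$. On quiet real outputs $V$ has density $m$, so they contribute at most
$$\lambda_h+\sum_{\tilde z\text{ quiet}}p_h(\tilde z)\big\|\sqrt{f(\cdot-a_{\tilde z})}-\sqrt m\big\|_2^2\le\lambda_h+2A+2\big\|\sqrt m-\sqrt f\big\|_2^2.$$
For each $V$, the number $\sqrt{m(V)}$ is the $L^2(p_h)$ norm of $z\mapsto\sqrt{f(V-a_z)}$, extended by zero to loud $z$. Compare this function with the constant $\sqrt{f(V)}$ by the reverse triangle inequality, then square and integrate over $V$. This gives $\|\sqrt m-\sqrt f\|_2^2\le A+\lambda_h$. ∎

**Lemma 6.** $\sum_hP(h)\,d_h\le D_0/2$.

*Proof.* Follow the faithful walk $h_0,h_1,\dots$. For each fixed type $\theta$, the process $x_t=\mu_{h_t}(\theta)/\pi(\theta)$ is a nonnegative martingale with $x_0=1$. The ratios $\xi_t=(x_{t+1}+\delta)/(x_t+\delta)$ have conditional mean $1$. Telescoping gives
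$$\mathbb E\sum_t(\xi_t-1-\ln\xi_t)\le\ln(1+1/\delta).$$
Every term is nonnegative. Indeed, $\xi-1-\ln\xi\ge\min\{(\xi-1)^2,1\}/8$, since the left side has second derivative at least $1/4$ on $(0,2]$ and increases afterwards.

While $\theta$ is active, put $y_{t\theta}=x_{t+1}/x_t-1$. Then $x_t\ge\delta$, so $|\xi_t-1|\ge|y_{t\theta}|/2$. Summing over types gives
$$\mathbb E\sum_tY_t\le32r\ln(1+1/\delta),\qquad\text{where }Y_t=\sum_{\theta\text{ active}}\min\{y_{t\theta}^2,1/4\}.$$

By Bayes' rule, $1+y_{t\theta}=P_{i(h_t)\theta}(z)/p_{h_t}(z)$ for the observed output $z$. A quiet step thus has $\|a_z\|^2\le4Y_t$. A loud step is a record or has $4Y_t\ge1$. Lemma 5 now yields
$$\sum_hP(h)d_h\le\frac{48}{\eta^2}\,\mathbb E\sum_tY_t+5N\le\frac{D_0}2.\qquad∎$$

*Proof of Theorem 3.* Let $D_{\rm act}$ be the deviation of the walk without the safeguard, summed over nodes where the true type is active. By Lemma 4 and (2), such a node $h$ is visited with real output $z$ and buffer $g$ with density
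$$\sum_{\theta\text{ active}}\pi(\theta)P_\theta(h)P_{i(h)\theta}(z)f_\theta(g)\le e^\eta P(h)p_h(z)f(g).$$
Lemma 6 then gives $\mathbb E^*D_{\rm act}\le D_0$.

If $\theta$ first becomes inactive at $h$, then $\pi(\theta)P_\theta(h)=P(h)\mu_h(\theta)<\delta\pi(\theta)P(h)$. For fixed $\theta$, no two such nodes lie on one path. So the faithful walk deactivates the true type with probability at most $\delta$.

Let $\mathcal A$ be the event that the true type is still active at the leaf. By Lemma 4, the law of $(\theta,\tilde\ell)$ under $\Pr^*$ and the law of $(\theta,\ell)$ agree on $\mathcal A$. In particular, $\Pr^*(\mathcal A)\ge1-\delta$.

Let $\mathcal G=\mathcal A\cap\{D_{\rm act}\le D_0/\delta\}$. Markov's inequality gives $\Pr^*(\mathcal A\setminus\mathcal G)\le\delta$. Couple the walks with and without the safeguard until it triggers. On $\mathcal G$ they coincide, and every record is genuine, since loud children are then entered only by copying. With the safeguard, $D\le D_0/\delta+2$ always holds. Consequently,
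$$\mathbb E^*D\le D_0+2\delta(D_0/\delta+2)\le4D_0,\qquad\mathbb E^*C\le B_s+2\delta C_{\max},$$
$$\mathbb E^*[u(\theta,\tilde\ell)\mathbf 1_{\mathcal G}]\ge\mathbb E\,u(\theta,\ell)-2\delta.$$
By (2), removing the tilt changes nonnegative expectations by a factor between $e^{-2\eta}$ and $e^{2\eta}$. All three claims follow, since $\delta=\eta^2$ and $\eta\le1/4$. ∎

### B.2 Upper Bounds in Theorem 1 and Corollary 1

The case $B=0$ is trivial. Take any strategy with expected cost at most $B>0$, and let it run its models one at a time. Make it abstain whenever the next call would bring its cost above $C_{\max}=B/\eta$. By Markov's inequality, this loses at most $\eta$ in quality. Draw its private randomness in advance, and average all bounds below over this draw.

Execute its shadow walk by Algorithm 1, with $b=\eta^2B/D_0$ and $\gamma=\eta$. Theorem 3 gives $\mathbb EC\le(1+O(\eta))B$ and $\mathbb ED\le8D_0$. Theorem 2 then gives
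$$\bar R=O(D_0/\eta^2),\qquad\mathbb E[\text{cost}]\le(1+O(\eta))B.$$

At the final leaf, the original strategy abstains or selects an answer. In the second case, return a record on the path whose rounded vector dominates that of the selected answer. Such a record exists by transitivity. If it is genuine, its expected quality is lower by at most $\eta$ under every type. Apply Theorem 3 with $u(\theta,\ell)$ equal to the $\theta$-coordinate of the quality vector selected at $\ell$, or $0$ for abstention. The total loss so far is at most $5\eta$.

Next, abstain if execution has not ended after $\lceil\bar R/\eta\rceil$ rounds. This loses at most $\eta$. Finally, abstain at the outset with probability $O(\eta)$ to bring the expected cost down to $B$.

The resulting strategy never uses more than $O(D_0/\eta^3)$ rounds and loses $O(\eta)$. Take $\eta$ to be a small constant multiple of $\varepsilon$. The two values of $N$ from §4 give the ranked and general bounds.

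For noiseless instances, execute the faithful walk instead, with $D_0=1+\ln r$, and return the selected answer itself.

For Corollary 1, mark no records, so that $N=0$. Take the decision prescribed at the shadow leaf, and replace each abstention by an arbitrary decision. ∎

## C Path Following

### C.1 Proof of Lemma 1

Call a set $S$ of bits *thin* if it contains at most four bits of each level. Call a node $v$ *$S$-dense* if, for every proper ancestor $u$, at least $1/8$ of the nodes from $u$ down to the parent of $v$ have their label in $S$. Let $\mathcal D(S)$ be the set of $S$-dense nodes. It contains the root and grows with $S$.

**Choosing the Labels** Choose all labels independently and uniformly within their levels. The proper ancestors of $S$-dense nodes form a rooted subtree $\mathcal T(S)$, possibly empty. Build it by adding the ancestors of one dense node at a time. Each addition is a final segment of that node's ancestor path. Hence at least $1/8$ of the nodes of $\mathcal T(S)$ have their label in $S$.

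There are at most $4^M$ rooted subtrees with $M$ nodes. For thin $S$, a fixed one has at least $M/8$ labels in $S$ with probability at most $2^M(4/W)^{M/8}=2^{-3M}$. A union bound over at most $2^n$ sets and all $M\ge n+2$ totals at most $1/2$. We can therefore fix labels such that, for every thin $S$,
$$|\mathcal D(S)|\le2|\mathcal T(S)|+1\le2n+3\le3n.$$

**A Potential** Let $S$ consist of the first four bits read so far in each level, with ties within a round broken by index. Define
$$\Phi_S(v)=\sum_{j\in S}x_j\chi_v(j)-\frac{\mathrm{depth}(v)}8,\qquad\Psi(S)=\sum_{v\in\mathcal D(S)}e^{\Phi_S(v)/2}.$$
Every maximizer of $\Phi_S$ is $S$-dense, since removing a final segment that violates density increases $\Phi_S$. Thus $e^{\Phi_S(v)/2}\le\Psi(S)$ for *all* nodes $v$. Also, $\Psi(\emptyset)=1$.

Suppose a round enlarges $S$ to $S'$ and creates $\Delta$ new dense nodes. Both $S'$ and $\Delta$ are determined before the new bits are seen. Adding the new nodes at their old scores multiplies $\Psi$ by at most $1+\Delta$. Revealing the bits then multiplies each term by a factor of conditional mean at most $\cosh(1/2)^{|S'\setminus S|}\le e^{|S'\setminus S|/8}$. By Jensen's inequality, the conditional expected increase of $\ln\Psi$ is at most
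$$\ln(1+\Delta)+|S'\setminus S|/8.$$

The values of $\Delta$ sum to at most $3n$. Over $R$ rounds, the terms $\ln(1+\Delta)$ therefore sum to at most $R\ln(1+3n/R)$, which is concave and increasing in $R$. For the final set $S$ and a small enough constant $c_0$,
$$\mathbb E\max_v\Phi_S(v)\le2\,\mathbb E\ln\Psi(S)\le\frac L4+2c_0T\ln\Big(1+\frac{3W}{c_0}\Big)\le\frac L4+\frac T8.$$

**The Remaining Bits** Unread bits contribute zero to $\mathbb E\langle x,\chi_\ell\rangle$. A read bit outside $S$ lies in a level with more than four reads, and $\chi_\ell$ has one nonzero entry per level. These bits thus contribute at most $L/4$. Altogether,
$$\mathbb E\langle x,\chi_\ell\rangle\le\mathbb E\,\Phi_S(\ell)+T/8+L/4\le T/4+L/2.\qquad∎$$

### C.2 Lower Bounds in Theorem 1 and Corollary 1

Each instance has a uniform prior, cheap *probes*, and one *expert* per leaf. Call quality minus cost the *utility*. We exhibit a sequential strategy whose expected utility exceeds that of every strategy with few rounds by a constant. Setting $B$ to its expected cost gives at least the same gap in quality.

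For an arbitrary strategy, let $\ell$ be the first expert, in a fixed order, of the first round that contains an expert. Let $L$ be the expected number of probes before that round. If no expert is run, let $\ell$ be a fixed leaf and count all probes. In both cases $\ell$ depends only on the counted probes and on private randomness.

**Ranked Instances** Use the tree of Lemma 1. The types are the $r=2n$ pairs $(J,\beta)\in[n]\times\{\pm1\}$.

- Probe $j$ has quality $0$ and cost $1/(8n)$. Its output $x_j$ is $\beta$ if $j=J$, and an independent fair sign otherwise.
- Expert $\ell$ costs $1/2$. Its output and its quality both equal $q_\ell=3/4+\beta\chi_\ell(J)/4$.

All qualities are observed, so the instance is ranked. The vector $x$ is uniform, $J$ is independent of $x$, and $\beta=x_J$. Following the tree and calling the expert at its leaf has expected utility $1/4+T/(8n)$.

For any strategy, quality minus expert costs is at most $q_\ell-1/2$. This is immediate with exactly one expert. With none or several, the left side is at most $0$, while $q_\ell\ge1/2$. By Lemma 1, a strategy with at most $c_0T$ expected rounds has expected utility at most
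$$\frac14+\frac{\mathbb E\langle x,\chi_\ell\rangle-L/2}{4n}\le\frac14+\frac T{16n}.$$
The gap is $1/(16W)$, and $T=r/(2W)$.

For Corollary 1, keep only the probes, give them unit cost, and set $B=T$. Let the decisions be the leaves, with payoff $q_\ell$. Lemma 1 gives $\mathbb E\langle x,\chi_\ell\rangle\le3T/4$, so the gap is again $1/(16W)$.

**General Instances** Let $r$ be even and large, and put $T=\lfloor e^{r/128}/W\rfloor\ge4$. There exist functions $g_1,\dots,g_n:[r]\to\{\pm1\}$ with mean zero and $|\mathbb E\,g_ig_j|\le1/4$ for $i\ne j$. To obtain them, choose random signs on half of the types and negate them on the other half. By Hoeffding's inequality, each pair fails with probability at most $2e^{-r/64}$, and there are fewer than $n^2/2$ pairs.

- Probe $j$ costs $1/(32T)$. It outputs an independent fair sign $x_j$, and its answer has quality $(1+x_jg_j(\theta))/2$.
- Expert $\ell$ has quality $3/4$ and cost $1/4$. It draws $j$ uniformly from the support of $\chi_\ell$. It outputs $j$ if $g_j(\theta)=\chi_\ell(j)$, and $\bot$ otherwise.

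The sequential strategy follows the tree and calls the expert at its leaf. It returns the answer of probe $j$ if the expert outputs $j$, and the expert's answer otherwise. Its expected quality is $7/8$ and its expected utility is $38/64$.

Now take any strategy, and ignore probe costs for the moment. Probes reveal nothing about $\theta$, so without an expert every answer has conditional quality $1/2$. With two or more experts, the utility is at most $1/2$.

With exactly one expert, the posterior density of $\theta$ relative to the prior is
$$1+\chi_\ell(j)g_j\quad\text{after output }j,\qquad\qquad1-\frac1T\sum_j\chi_\ell(j)g_j\quad\text{after output }\bot.$$
The posterior mean of each $g_i$ then has absolute value at most $1/4+1/T\le1/2$, unless $i$ is the reported index. So every available answer has conditional quality at most $3/4$, except on the event $\mathcal E$ that expert $\ell$ outputs some $j$ with $x_j=\chi_\ell(j)$.

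The pair $(x,\ell)$ is independent of the experts' outputs, so $\Pr(\mathcal E)=\frac14(1+\mathbb E\langle x,\chi_\ell\rangle/T)$. With at most $c_0T$ expected rounds, Lemma 1 bounds the expected utility by
$$\frac12+\frac{\Pr(\mathcal E)}4-\frac L{32T}=\frac9{16}+\frac{\mathbb E\langle x,\chi_\ell\rangle-L/2}{16T}\le\frac{37}{64}.$$
The gap is $1/64$, and $T=2^{\Omega(r)}$.

**Noiseless Instances** The types are the $r=2^T$ leaves of a complete binary tree, with $T\ge8$.

- Each internal node has a probe of quality $0$ and cost $1/(4T)$. It outputs the child whose subtree contains $\theta$, or $\bot$ if there is none.
- Expert $\ell$ costs $1/2$. Its output and its quality both equal $(1+\mathbf 1\{\theta=\ell\})/2$.

Binary search followed by the right expert has utility $1/4$. As in the ranked case, any strategy has expected utility at most $\Pr(\ell=\theta)/2-L/(4T)$.

A round of $d$ probes has at most $2d+1$ outcomes, since they are determined by the deepest probed ancestor of $\theta$, if there is one, and its output. Also, $\log_2(2d+1)\le d/4+3$. With $R$ expected rounds, the counted probes therefore reveal at most $L/4+3R$ bits. Fano's inequality gives
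$$\Pr(\ell=\theta)\le\frac{L/4+3R+1}{T}.$$
For $R\le T/24$, the expected utility is at most $(3R+1)/(2T)\le1/8$. The gap is $1/8$.

For other values of $r$, use the largest admissible value below $r$. All gaps are at least $1/(16W)=2^{-38}$, so we may take $\varepsilon_0=2^{-39}$. ∎
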